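# Approximate Graph Reductions Beyond the Clique: A Complete Positivity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

The cuts of the complete graph on $n$ nodes can be modeled to within a factor $1+\varepsilon$ by a directed graph with auxiliary nodes and roughly $n/\sqrt{\varepsilon}$ edges, far fewer than the $n/\varepsilon^2$ used by ordinary sparsifiers. We ask which other graphs allow such savings. For graphs built from a fixed pattern of dense blocks, we prove a dichotomy. If the pattern is a completely positive matrix, then $O(n/\sqrt{\varepsilon})$ edges suffice. For every other pattern the optimal size is $\Theta(n/\varepsilon^2)$ when $\varepsilon\ge n^{-1/3}$, however the auxiliary nodes are arranged. The same argument shows that every $d$-regular bipartite graph needs $\Theta(n\min\{d,\varepsilon^{-2}\})$ edges. We also prove that directions are essential: undirected auxiliary nodes save at most a constant factor on every regular graph of degree at least $\varepsilon^{-3}$, including the complete graph. The proofs rest on a new rule for recombining cuts, defined by matrix rank.

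## 1 Introduction

Given a weighted undirected graph $H$ on a set $V$ of $n$ nodes, let $\mathbf{cut}_H(S)$ denote the weight of the edges between $S$ and $V\setminus S$. A cut sparsifier is a graph on $V$ with few edges that preserves all of these values to within a factor $1+\varepsilon$ [4]. Every graph has one with $O(n/\varepsilon^2)$ edges [3]. When the goal is to solve minimum cut problems, the replacement for $H$ may also contain directed edges and auxiliary nodes, which the solver places on whichever side is cheaper. Reductions of this type are standard in computer vision and hypergraph clustering [15, 17].

Veldt, Benson, and Kleinberg [17] showed that this freedom can be valuable even when the input is an ordinary graph. They modeled the complete graph with $O(n\varepsilon^{-1/2}\log\log\varepsilon^{-1})$ edges, and they applied the construction to co-occurrence graphs, which are sums of cliques [5]. This paper asks what is special about cliques. Can the complete bipartite graph be compressed in the same way? Do the edges have to be directed? Counting arguments cannot answer either question, because the graphs involved have very short descriptions.

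We answer both questions in the negative and identify the property responsible. A reduction with substantially fewer than $n/\varepsilon^2$ edges forces the edge densities between the parts of any bounded partition of $H$ to be nearly *completely positive*, provided the degrees are large enough. For dense graphs, this means that $H$ is close to a sum of a bounded number of weighted cliques. The co-occurrence structure used in [5, 17] is therefore necessary. Our bounds make no assumption about the depth, degrees, or weights of the reduction. To our knowledge, they are the first $\Omega(n/\varepsilon^2)$ bounds for explicit graphs that hold when auxiliary nodes are allowed.

## 2 Background on Graph Reductions

Let $G$ be a directed graph with positive edge weights on a node set $V\cup\mathcal A\cup\{s,t\}$. It models the function
$$f(S)=\min_{T\subseteq\mathcal A}\mathbf{cut}_G(\{s\}\cup S\cup T),\qquad S\subseteq V,$$
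where $\mathbf{cut}_G$ measures outgoing weight. For $\varepsilon\in[0,1]$, we call $G$ an *$\varepsilon$-reduction* of $H$ if
$$\mathbf{cut}_H(S)\le f(S)\le(1+\varepsilon)\,\mathbf{cut}_H(S)\quad\text{for all }S\subseteq V. \tag{1}$$
Its *size* is its number of edges.

**Reductions for cliques.** The cut function of a clique is a concave function of $|S|$. The method of [17] approximates it by a piecewise linear curve and realizes each breakpoint with one auxiliary node joined to all of $V$. Zhu and Segarra [18] extended this approach to weighted nodes. The optimality guarantees in [17] compare only against other combinations of these gadgets, and lower bounds for other strategies are left open there.

**Previous lower bounds.** Bounds for sparsifying the complete graph [1, 3, 8] do not allow auxiliary nodes. Andoni et al. [2] and Carlson et al. [7] proved that storing all cuts approximately takes $\Omega(n/\varepsilon^2)$ and $\Omega(n\log n/\varepsilon^2)$ bits, respectively. These results cover arbitrary data structures, but they concern the worst member of a large family of graphs. Lower bounds for mimicking networks [13, 16] allow auxiliary nodes, but concern exact representations of networks that already contain many such nodes. Kenneth and Krauthgamer [14] bound the support size needed to decompose a splitting function. The closest work in technique is that of Živný, Cohen, and Jeavons [19], who recombined cuts to show that certain submodular functions have no graph reduction at all. The functions we consider always have one, so we need recombination inequalities that are sensitive to its size.

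## 3 Sparse Reductions and Complete Positivity

This section states our results and outlines the argument. The appendix contains complete proofs.

### 3.1 Quotient matrices

**Definition 1.** A matrix is *completely positive* if it is a finite sum of matrices $xx^\top$ with $x$ entrywise nonnegative.

The completely positive $q\times q$ matrices form a closed convex cone. Each is nonnegative and positive semidefinite, and the converse holds exactly when $q\le4$ [6].

**Definition 2.** For $d\ge1$, an *$(n,d)$-graph* is a loopless undirected graph on $n$ nodes with weights $H_{ij}\in[0,1]$ and weighted degrees at most $d$. The *quotient matrix* of a partition $V=V_1\cup\dots\cup V_q$ is
$$W_{ab}=\frac1{nd}\sum_{i\in V_a}\sum_{j\in V_b}H_{ij}.$$

Our bounds are expressed through
$$D=\begin{cases}\min\{\varepsilon^{-2},\,d\}&\text{if $H$ is bipartite},\\ \min\{\varepsilon^{-2},\,d^{2/3}\}&\text{otherwise},\end{cases}$$
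with $0^{-2}=\infty$. In both cases $D=\varepsilon^{-2}$ once $d\ge\varepsilon^{-3}$.

### 3.2 Bounds on optimal reduction size

Our main result applies to each graph individually.

**Theorem 1.** *For every $q$ and $\gamma>0$ there is a $\delta>0$ with the following property. Suppose an $(n,d)$-graph has a $q\times q$ quotient matrix at entrywise $\ell_1$ distance at least $\gamma$ from the completely positive cone. Then each of its $\varepsilon$-reductions has at least $\delta nD$ edges.*

For a symmetric nonnegative $q\times q$ matrix $\Pi$, the *block graph with pattern $\Pi$* has $q$ blocks of $n/q$ nodes. Distinct nodes in blocks $a$ and $b$ are joined with weight $\Pi_{ab}$. For these graphs, complete positivity is the exact dividing line.

**Theorem 2.** *Fix $\Pi$, and consider the block graph with this pattern for large $n$.*

1. *If $\Pi$ is completely positive, there is an $\varepsilon$-reduction of size $O(n/\sqrt\varepsilon)$ for every $0<\varepsilon\le1$.*
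2. *Otherwise, the smallest $\varepsilon$-reduction has size $\Theta(n/\varepsilon^2)$ for $n^{-1/3}\le\varepsilon\le1$.*

Intermediate rates such as $n/\varepsilon$ therefore never occur, and the complete graph lies on the boundary between the two cases. Take two blocks with weight $1$ inside each block and weight $\lambda$ between them. The first case holds for $\lambda\le1$, and the second holds for every fixed $\lambda>1$.

The threshold is not determined by positive semidefiniteness. Arrange five blocks in a ring, with weight $\lambda$ inside each block and weight $1$ between neighboring blocks. This pattern is positive semidefinite for $\lambda\ge(1+\sqrt5)/2$, but it is completely positive only for $\lambda\ge2$. Indeed, each factor $x$ must be supported within one edge of the ring, so the diagonal must sum to at least as much as the other entries. For general patterns, deciding which case holds is NP-hard [10].

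Theorem 1 also applies to graphs with no block structure.

**Corollary 3.** *Let $H$ be unweighted and $d$-regular. If some cut contains a $\frac12+\gamma$ fraction of its edges, every $\varepsilon$-reduction has $\Omega_\gamma(nD)$ edges. If $H$ is bipartite, the optimal size is $\Theta(n\min\{d,\varepsilon^{-2}\})$ for all $\varepsilon\in[0,1]$.*

**Corollary 4.** *For every $\gamma>0$ there are $\delta>0$ and $r$ with the following property. Suppose a graph with weights in $[0,1]$ has an $\varepsilon$-reduction with fewer than $\delta n\min\{\varepsilon^{-2},n^{2/3}\}$ edges. Then there are nonnegative node weights $\nu^1,\dots,\nu^r$ such that*
$$\Big|\mathbf{cut}_H(S)-\sum_{l=1}^r\nu^l(S)\,\nu^l(V\setminus S)\Big|\le\gamma n^2\quad\text{for all }S\subseteq V.$$

### 3.3 Undirected reductions

A reduction is *undirected* if $s$ and $t$ are isolated and each edge has a reverse edge of equal weight. Such reductions are also known as cut sparsifiers with Steiner nodes. For these, no condition on quotient matrices is needed.

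**Theorem 5.** *There is an absolute constant $\delta>0$ such that every undirected $\varepsilon$-reduction of an $(n,d)$-graph with average weighted degree $\omega d$ has at least $\delta\,\omega^{13}nD$ edges.*

In particular, the complete graph needs $\Theta(n/\varepsilon^2)$ undirected edges when $\varepsilon\ge n^{-1/3}$. Laplacian quadratic forms behave differently, since minimizing over the center of an undirected star reproduces the form of a clique exactly.

### 3.4 From sparse reductions to piecewise linear functions

The construction in [17] turns a piecewise linear function into a sparse graph. We go in the opposite direction, in three steps.

First, we consider pairs of nodes in $V$ that interact strongly in $f$ throughout a range of inputs. If such pairs carried much weight, a correlated random cut would violate (1). This step is the source of the exponent $2$.

Second, we show that a sparse reduction with little strong interaction has nearly optimal *local solutions*. In a local solution, each auxiliary node either stays on one side or copies a single node of $V$, and the expected cut value is close to a tangent plane of the expected value of $f$. The difficulty is that the evidence of weak interaction comes from a different cut for each pair. We merge these cuts by attaching a $0/1$ matrix to each node and testing whether the all-ones vector lies in its column span.

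Third, we take unions and intersections of local solutions. In the limit, their values form a lattice of affine functions whose minimum approximates $-x^\top Wx$. Every crease of this minimum has a nonnegative normal vector, and summing over the creases shows that $W$ is completely positive.

## 4 Conclusion and Discussion

We have determined which block graphs can be compressed beyond ordinary sparsification, and we have shown that the compression requires directed edges. Table 1 collects the bounds.

**Table 1.** Optimal reduction sizes. The first two rows assume a fixed nonzero pattern, large $n$, and $\varepsilon\ge n^{-1/3}$. The lower bounds are proved here. The upper bounds follow from [3], from $H$ itself, or from the approach of [17].

| Graph | Undirected | Directed |
|---|---|---|
| Completely positive pattern | $\Theta(n/\varepsilon^2)$ | $O(n/\sqrt\varepsilon)$ |
| Any other pattern | $\Theta(n/\varepsilon^2)$ | $\Theta(n/\varepsilon^2)$ |
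| $d$-regular bipartite | $\Theta(n\min\{d,\varepsilon^{-2}\})$ | $\Theta(n\min\{d,\varepsilon^{-2}\})$ |

Our results have several limitations. The constant in Theorem 1 comes from a compactness argument and is not explicit. For graphs that are not bipartite, the bounds are tight only when $\varepsilon\ge d^{-1/3}$, and we do not know whether this extends to $\varepsilon\ge d^{-1/2}$. Finally, outside block graphs we obtain only a necessary condition for compression, since a bounded partition does not capture the fine structure of a graph.

## References

[1] N. Alon. On the edge-expansion of graphs. *Combinatorics, Probability and Computing*, 1997.

[2] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. P. Woodruff, and Q. Zhang. On sketching quadratic forms. *ITCS*, 2016.

[3] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 2012.

[4] A. A. Benczúr and D. R. Karger. Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. *STOC*, 1996.

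[5] A. R. Benson, J. Kleinberg, and N. Veldt. Augmented sparsifiers for generalized hypergraph cuts with applications to decomposable submodular function minimization. arXiv:2007.08075.

[6] A. Berman and N. Shaked-Monderer. *Completely Positive Matrices*. World Scientific, 2003.

[7] C. Carlson, A. Kolla, N. Srivastava, and L. Trevisan. Optimal lower bounds for sketching graph cuts. arXiv:1712.10261.

[8] A. Chen, J. Shi, and L. Trevisan. Cut sparsification of the clique beyond the Ramanujan bound. arXiv:2008.05648.

[9] T. C. Christofides and E. Vaggelatou. A connection between supermodular ordering and positive/negative association. *Journal of Multivariate Analysis*, 2004.

[10] P. J. C. Dickinson and L. Gijben. On the computational complexity of membership problems for the completely positive cone and its dual. *Computational Optimization and Applications*, 2014.

[11] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

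[12] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 1960.

[13] N. Karpov, M. Pilipczuk, and A. Zych-Pawlewicz. An exponential lower bound for cut sparsifiers in planar graphs. arXiv:1706.06086.

[14] Y. Kenneth and R. Krauthgamer. Cut sparsification and succinct representation of submodular hypergraphs. *ICALP*, 2024.

[15] P. Kohli, L. Ladický, and P. H. S. Torr. Robust higher order potentials for enforcing label consistency. *International Journal of Computer Vision*, 2009.

[16] R. Krauthgamer and I. Rika. Mimicking networks and succinct representations of terminal cuts. arXiv:1207.6246.

[17] N. Veldt, A. R. Benson, and J. Kleinberg. Approximate decomposable submodular function minimization for cardinality-based components. *NeurIPS*, 2021.

[18] Y. Zhu and S. Segarra. Hypergraph cuts with edge-dependent vertex weights. arXiv:2201.06084.

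[19] S. Živný, D. A. Cohen, and P. G. Jeavons. The expressive power of binary submodular functions. arXiv:0811.1885.

## A Proofs of Main Theoretical Results

**Terminology and notation.** In Sections A.1–A.5, $H$ is an $(n,d)$-graph and $G$ is an $\varepsilon$-reduction with $m$ edges and no isolated auxiliary nodes. We divide all weights in both graphs by $d$. Then $H_{ij}\le1/d$, degrees in $H$ are at most $1$, and
$$0\le f-\mathbf{cut}_H\le\varepsilon n/2.$$
We write $S+i=S\cup\{i\}$, $S-i=S\setminus\{i\}$, and $\partial_if(S)=f(S+i)-f(S-i)$.

A *cut set* is a set $X$ of nodes of $G$ containing $s$ but not $t$. Its *trace* is $X\cap V$, its *value* is $c(X)=\mathbf{cut}_G(X)$, and its *excess* is $\mathrm{ex}(X)=c(X)-f(X\cap V)\ge0$. Let $w(X,Y)$ be the total weight of edges between disjoint sets $X$ and $Y$, in either direction. Checking one edge at a time gives
$$c(X)+c(Y)=c(X\cup Y)+c(X\cap Y)+w(X\setminus Y,Y\setminus X). \tag{2}$$
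Hence $c$ and $f$ are submodular. When the traces of $X$ and $Y$ are nested, we also obtain
$$\mathrm{ex}(X\cup Y)+\mathrm{ex}(X\cap Y)\le \mathrm{ex}(X)+\mathrm{ex}(Y). \tag{3}$$
By (3), there is a unique smallest cut set $\phi(S)$ with trace $S$ and excess zero, and $\phi(S)\subseteq\phi(S')$ whenever $S\subseteq S'$.

### A.1 Strong pairs carry little weight

Fix $L\subseteq U\subseteq V$ and a threshold $\theta>0$. For distinct $i,j\in V$, define
$$\mu_{ij}=\min\big\{f(S+i)+f(S+j)-f(S)-f(S+i+j)\;:\;L\setminus\{i,j\}\subseteq S\subseteq U\setminus\{i,j\}\big\}. \tag{4}$$
The pair is *strong* if $\mu_{ij}>\theta$. Set $h_{ij}=\mu_{ij}$ for strong pairs and $h_{ij}=0$ otherwise, so that $0\le\mu_{ij}\le\theta+h_{ij}$.

**Lemma 6.** *Let $\theta=4/k$ with $0<k\le D$, and let $\Lambda=U\setminus L$. Then*
$$h_\Lambda:=\sum_{\{i,j\}\subseteq\Lambda}h_{ij}\le32\,n\sqrt{k/D}.$$

The Gaussian rounding below is adapted from [7, Lemma 3.1]. The comparison with independent bits is a case of a result in [9], and we include its short proof.

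**Proof.** Fix $i\in\Lambda$ and add the other elements of $\Lambda$ to $L$ one at a time. Since $f(\emptyset)=f(V)=0$, this gives
$$\sum_{j\in\Lambda-i}\mu_{ij}\le\partial_if(L)-\partial_if(U)\le\partial_if(\emptyset)-\partial_if(V)=f(\{i\})+f(V-i)\le4.$$
Thus $i$ has at most $k$ strong partners in $\Lambda$.

If $H$ is not bipartite, let $\Lambda'=\Lambda$. Otherwise let $\Lambda'$ be the intersection of $\Lambda$ with one side of $H$, chosen so that the pairs meeting $\Lambda'$ contribute at least $h_\Lambda/2$. Define a $0/1$ matrix $E$ indexed by $\Lambda$, with $E_{ij}=1$ exactly when $i\in\Lambda'$ and $\{i,j\}$ is strong. Its row and column sums are at most $k$.

Let $g$ be a standard Gaussian vector, let $\xi=(I+k^{-1/2}E)g$, and let $x_i$ indicate the event $\xi_i>0$. The covariance matrix of $\xi$ is
$$I+k^{-1/2}(E+E^\top)+k^{-1}EE^\top,$$
and its diagonal entries lie in $[1,2]$. If $r_{ij}\ge0$ is the correlation of $\xi_i$ and $\xi_j$, then
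$$\mathrm{Cov}(x_i,x_j)=\frac{\arcsin r_{ij}}{2\pi}\in\Big[\frac{r_{ij}}{2\pi},\frac{r_{ij}}4\Big].$$
Every strong pair meeting $\Lambda'$ has $r_{ij}\ge1/(2\sqrt k)$. Therefore
$$\sum_{\{i,j\}}h_{ij}\,\mathrm{Cov}(x_i,x_j)\ge\frac{h_\Lambda}{8\pi\sqrt k},\qquad 2\sum_{\{i,j\}}H_{ij}\,\mathrm{Cov}(x_i,x_j)\le\frac{n\sqrt k}{2d}+\frac{nk}{4d}. \tag{5}$$
The last term comes from $EE^\top$. It is absent in the bipartite case, because $H$ has no edges inside $\Lambda'$.

Identify $0/1$ vectors with subsets of $\Lambda$. By (4), the function
$$\tilde f(x)=f(L\cup x)+\sum_{\{i,j\}}h_{ij}x_ix_j$$
is submodular. Let $x'$ consist of new independent fair bits, and replace the coordinates of $x$ by those of $x'$ one at a time. Replacing $x_i$ changes the expectation of $\tilde f$ by $-\mathrm{Cov}(x_i,\partial_i\tilde f)$. Here $x_i$ is increasing and $\partial_i\tilde f$ is decreasing in the independent variables $(g,x')$. Such functions have nonpositive covariance by Harris's inequality [12]. It follows that $\mathbb E\tilde f(x)\le\mathbb E\tilde f(x')$, and so
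$$\sum_{\{i,j\}}h_{ij}\,\mathrm{Cov}(x_i,x_j)\le\mathbb Ef(L\cup x')-\mathbb Ef(L\cup x)\le\frac{\varepsilon n}2+2\sum_{\{i,j\}}H_{ij}\,\mathrm{Cov}(x_i,x_j).$$
Combining this with (5) gives
$$h_\Lambda\le4\pi n\Big(\varepsilon\sqrt k+\frac kd+\frac{k^{3/2}}{2d}\Big),$$
again without the last term in the bipartite case. By the definition of $D$, the right side is at most $10\pi n\sqrt{k/D}$. $\square$

### A.2 Recombining cuts by matrix rank

A rearrangement of cut sets cannot increase their total value if it preserves how many sets contain each node and does not increase how many sets separate any two nodes [19, Theorem 3.6]. We construct a rearrangement that satisfies the second condition up to an error measured by rank.

Let $L\subseteq U$ and $S\subseteq R\subseteq V\setminus U$. Suppose we are given:

- a cut set $Y_i$ for each $i\in R$, with trace $L+i$ if $i\in S$ and trace $L$ otherwise;
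- a cut set $B_j$ with trace $U-j$ for each $j\in L$;
- a node set $K_{ij}$ containing $j$ but not $i$, for each $(i,j)\in R\times L$.

Introduce an extra index $0$, with $Y_0=\phi(L)$ and with every $K_{0j}$ equal to the whole node set. Each node $v$ receives a matrix $M_v$. Its rows are the indices $i\in R\cup\{0\}$ with $v\in Y_i$, and its columns are the indices $j\in L$ with $v\notin B_j$. Its $(i,j)$ entry is $1$ if $v\in K_{ij}$ and $0$ otherwise. A matrix with no rows or no columns has rank zero.

Define
$$T=\{v:\operatorname{rank}[M_v\,|\,\mathbf 1]>\operatorname{rank}M_v\}.$$
For an edge $(u,v)$ of weight $w_{uv}$, let $\Delta_{uv}$ be the rank of $M_u-M_v$ on their common rows and columns.

**Lemma 7.** *The set $T$ is a cut set with trace $S$, and*
$$c(T)\le f(L)+\sum_{i\in R}\big(c(Y_i)-f(L)\big)+\sum_{j\in L}\big(c(B_j)-f(U)\big)+\frac32\sum_{(u,v)}w_{uv}\Delta_{uv}.$$

**Proof.** For a matrix $M$, put $r=\operatorname{rank}M$ and $r^+=\operatorname{rank}[M\,|\,\mathbf 1]$. Its *label* is
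$$(x_1,x_2,x_3)=\big(r^+-r,\ \ \#\text{rows}-r^+,\ \ \#\text{columns}-r\big).$$
Give each node $v$ the label of $M_v$. Then $x_1\in\{0,1\}$, $0\le x_2\le|R|$, and $0\le x_3\le|L|$. The *input sets* are $Y_0$, the $Y_i$, and the $B_j$. The *output sets* are
$$T=\{x_1=1\},\qquad Y'_l=\{x_2\ge l\}\ \ (1\le l\le|R|),\qquad B'_l=\{x_3<l\}\ \ (1\le l\le|L|).$$

*Traces.* The labels of the non-auxiliary nodes are as follows.

- The source has all rows and no columns, so its label is $(1,|R|,0)$.
- The sink and the nodes of $V\setminus(U\cup S)$ have no rows and all columns, giving $(0,0,|L|)$.
- A node of $S$ has one row, which is zero, and all columns, giving $(1,0,|L|)$.
- A node of $L$ has all rows and a single column of ones, giving $(0,|R|,0)$.
- A node of $U\setminus L$ has no rows and no columns, giving $(0,0,0)$.

Thus all output sets are cut sets, and $T$, $Y'_l$, and $B'_l$ have traces $S$, $L$, and $U$ respectively.

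*Membership counts.* A node lies in
$$x_1+x_2+|L|-x_3=\#\text{rows}+|L|-\#\text{columns}$$
output sets. This equals the number of input sets containing it.

*Separation counts.* The number of output sets separating two nodes is the $\ell_1$ distance between their labels.

Deleting a row lowers $(r,r^+)$ by $(0,0)$, $(0,1)$, or $(1,1)$, because a row that is redundant in $[M\,|\,\mathbf 1]$ is redundant in $M$. Deleting a column lowers $(r,r^+)$ by $(0,0)$, $(1,0)$, or $(1,1)$, because a column that is redundant in $M$ is redundant in $[M\,|\,\mathbf 1]$. In all six cases the label moves by distance exactly one.

For an edge $(u,v)$, restrict $M_u$ and $M_v$ to their common rows and columns. This takes one deletion for each input set separating $u$ and $v$. For the two restricted matrices, the values of $r$ differ by at most $\Delta_{uv}$, and so do the values of $r^+$. Since $x_1\in\{0,1\}$, their labels are within distance $3\Delta_{uv}$. The outputs therefore separate $u$ and $v$ at most $3\Delta_{uv}$ more times than the inputs do.

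*Values.* Sum the identity
$$c(X)=\frac12\sum_{(u,v)}w_{uv}\big(|1_X(u)-1_X(v)|+1_X(u)-1_X(v)\big)$$
over each family. The total output value exceeds the total input value by at most $\frac32\sum w_{uv}\Delta_{uv}$. The lemma follows from $c(Y_0)=f(L)$, $c(Y'_l)\ge f(L)$, and $c(B'_l)\ge f(U)$. $\square$

### A.3 Constructing local solutions

**Definition 3.** A *local solution* on $R\subseteq V$ is a family of cut sets
$$T(S)=T(\emptyset)\cup\bigcup_{i\in S}P_i,\qquad S\subseteq R,$$
where $T(S)$ has trace $S$ and the sets $T(\emptyset)$ and $P_i$ are pairwise disjoint. Its *contact weight* is $\sum_{\{i,j\}\subseteq R}w(P_i,P_j)$.

For a local solution, $c(T(S))$ equals an affine function of the indicator of $S$ minus $\sum_{\{i,j\}\subseteq S}w(P_i,P_j)$.

Given $L\subseteq U$ and $\theta$, let $h=\sum_{\{i,j\}\subseteq V}h_{ij}$. For each node $v$ of $G$, define
$$\sigma^+(v)=|\{i\in V:v\in\phi(L+i)\setminus\phi(L)\}|,\qquad\sigma^-(v)=|\{j\in V:v\in\phi(U)\setminus\phi(U-j)\}|,$$
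and put $\Sigma=\sum_v(1+\operatorname{outdeg}v)(\sigma^+(v)+\sigma^-(v))$, where $\operatorname{outdeg}$ counts outgoing edges.

**Lemma 8.** *For every $R\subseteq V\setminus U$ there is a local solution on $R$ with contact weight at most $\theta m+h$ such that, for all $S\subseteq R$,*
$$c(T(S))\le f(L)+\sum_{i\in S}\partial_if(L)-\sum_{j\in L}\partial_jf(U)+\sum_{i\in R}\big(\partial_if(L)-\partial_if(U)\big)+2\theta\Sigma+6h.$$

**Proof.** For each pair choose a minimizer $S_{ij}=S_{ji}$ in (4), and set $X_{ij}=\phi(S_{ij}+i)$. By (2),
$$\mu_{ij}=\mathrm{ex}(X_{ij}\cup X_{ji})+\mathrm{ex}(X_{ij}\cap X_{ji})+w(X_{ij}\setminus X_{ji},X_{ji}\setminus X_{ij}). \tag{6}$$
For $i\in R$ and $j\in L$ we have $\phi(L)\subseteq X_{ji}\subseteq\phi(U)$. For distinct $i,i'\in R$ we have $\phi(L+i)\subseteq X_{ii'}$. Write
$$n_i^+=|\phi(L+i)\setminus\phi(L)|,\qquad n_j^-=|\phi(U)\setminus\phi(U-j)|.$$

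*Three families of cut sets.* For $i\in R$ and $j\in L$, define
$$A_i=\phi(L+i)\cap\bigcap_{j'\in L}(X_{ij'}\cup X_{j'i}),\qquad B_j=\phi(U-j)\cup\bigcup_{i'\in R}(X_{i'j}\cap X_{ji'}).$$
Their traces are $L+i$ and $U-j$. The intersections defining $A_i$ remove only nodes of $\phi(L+i)\setminus\phi(L)$, so at most $n_i^+$ of them are needed. Likewise, at most $n_j^-$ unions are needed for $B_j$. The traces are nested at every step, so (3) and (6) give
$$\mathrm{ex}(A_i)\le\theta n_i^++\sum_{j\in L}h_{ij},\qquad\mathrm{ex}(B_j)\le\theta n_j^-+\sum_{i\in R}h_{ij}.$$

Next, consider the sets $X_{ii'}\cap X_{i'i}$ for $i'\in R-i$. For each node of $A_i\setminus\phi(U)$ that lies in one of them, select one that contains it. Let $C_i$ be the union of $\phi(U)$ and the selected sets. Its trace is $U$, and at most $n_i^+$ sets were selected. Hence
$$\mathrm{ex}(C_i)\le\theta n_i^++\sum_{i'\in R-i}h_{ii'}.$$
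Adding these estimates, we obtain
$$\sum_{i\in R}\big(\mathrm{ex}(A_i)+\mathrm{ex}(C_i)\big)+\sum_{j\in L}\mathrm{ex}(B_j)\le2\theta\sum_v\big(\sigma^+(v)+\sigma^-(v)\big)+4h. \tag{7}$$

*The solution is local.* Given $S\subseteq R$, let $T(S)$ be the set produced by Lemma 7 from the sets $B_j$ and
$$K_{ij}=X_{ji},\qquad Y_i=\begin{cases}A_i&i\in S,\\A_i\cap C_i&i\in R\setminus S.\end{cases}$$
Put $N_i=A_i\setminus C_i$. By construction, $N_i\subseteq X_{ii'}\setminus X_{i'i}$ for every $i'\in R-i$. The sets $N_i$ are therefore disjoint, and $w(N_i,N_{i'})\le\mu_{ii'}$ by (6).

If $v$ lies in no $N_i$, then $M_v$ does not depend on $S$. If $v\in N_i$, the only dependence is that $M_v$ gains row $i$ when $i\in S$. Adding a row cannot bring the all-ones vector into the column span. Thus $T$ is a local solution with $P_i\subseteq N_i$. At most $m$ pairs have $w(P_i,P_{i'})>0$, so the contact weight is at most $\theta m+h$.

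*The rank error.* Suppose that $M_u$ and $M_v$ disagree at a common entry $(i,j)$. Then $i\ne0$, both nodes lie in $A_i\setminus B_j\subseteq X_{ij}\,\triangle\,X_{ji}$, and exactly one of them lies in $X_{ji}$. An edge $(u,v)$ is then counted in the last term of (6).

If $w_{uv}>\theta$, each such pair $\{i,j\}$ is strong. Rank is at most the number of nonzero entries, so these edges contribute at most $h$ to $\sum w_{uv}\Delta_{uv}$.

For the remaining edges we use the dimensions of $M_u$. If $u\notin\phi(L)$, it has at most $\sigma^+(u)$ rows. If $u\in\phi(L)$, it has at most $\sigma^-(u)$ columns. Consequently,
$$\sum_{(u,v)}w_{uv}\Delta_{uv}\le h+\theta\sum_u(\operatorname{outdeg}u)\big(\sigma^+(u)+\sigma^-(u)\big). \tag{8}$$

*The value.* For $i\in S$ and $j\in L$,
$$c(Y_i)-f(L)=\partial_if(L)+\mathrm{ex}(A_i),\qquad c(B_j)-f(U)=-\partial_jf(U)+\mathrm{ex}(B_j).$$
For $i\in R\setminus S$, submodularity gives $c(Y_i)\le c(A_i)+c(C_i)-f(U+i)$, and so
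$$c(Y_i)-f(L)\le\partial_if(L)-\partial_if(U)+\mathrm{ex}(A_i)+\mathrm{ex}(C_i).$$
Substitute these bounds into Lemma 7, and apply (7), (8), and $\partial_if(L)\ge\partial_if(U)$. $\square$

### A.4 Tangent planes and the undirected bound

Fix a partition into $q$ parts with quotient matrix $W$, and let $\omega=\sum_{a,b}W_{ab}\le1$. Define
$$\tau=\Big(\frac{m+n}{nD}\Big)^{1/12}.$$
Since $\tau^{12}\ge1/D$, we have $\varepsilon\le\tau^6$. At least $\omega n$ nodes of $H$ are not isolated, and each of them must meet an edge of $G$. Hence $m\ge\omega n/2$, which implies
$$m\ge\frac{\omega(m+n)}3=\frac{\omega\tau^{12}}3\,nD. \tag{9}$$

For $z\in[0,1]^q$, consider a random set containing each node of $V_a$ independently with probability $z_a$. Let $nF(z)$ and $nQ(z)$ be the expectations of $f$ and $\mathbf{cut}_H$ on this set. Then
$$Q(z)=z^\top W\mathbf 1-z^\top Wz,\qquad Q\le F\le Q+\varepsilon/2.$$

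We will use the following coupling. Draw independent uniform variables $\zeta_i\in[0,1]$ for $i\in V$, and let $R=\{i:\zeta_i>1/2\}$. For $z\in[0,1/2]^q$, form $S_z$ by keeping each node of $R\cap V_a$ with probability $2z_a$, using new independent coins. Unconditionally, $S_z$ has the product distribution above.

**Lemma 9.** *Suppose that $\tau\le1/16$. For each $y\in[1/8,3/8]^q$ there is a local solution $T$ on $R$, determined by $\zeta$, whose expected contact weight is at most $C_q\tau n$ and which satisfies*
$$\frac1n\,\mathbb E\,c(T(S_z))\le Q(z)+(z-y)^\top W(z-y)+C_q\tau\quad\text{for all }z\in[0,1/2]^q.$$
*The constant $C_q$ depends only on $q$.*

**Proof.** For a shift $\lambda\in[0,\tau]$ to be chosen, put $y'=y+\lambda\mathbf 1$ and $y''=y'+\tau\mathbf 1$. Place $i\in V_a$ in $L$ if $\zeta_i\le y'_a$, and in $U$ if $\zeta_i\le y''_a$. Then $L\subseteq U\subseteq V\setminus R$. Apply Lemma 8 with $\theta=4/k$ and $k=\tau^6D$, so that
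$$\theta(m+n)=4\tau^6n.$$

The quantity $h_{ij}$ does not depend on $\zeta_i$ or $\zeta_j$, and both nodes lie in $U\setminus L$ with probability $\tau^2$. Lemma 6 therefore gives
$$\mathbb Eh=\tau^{-2}\,\mathbb Eh_\Lambda\le32\tau n.$$
This proves the bound on contact weight.

To bound $\Sigma$, let $\pi_v(\lambda)$ be the probability that $v\in\phi(S)$ when $S$ has the product distribution with parameter $y+\lambda\mathbf 1$. Since $\phi$ is monotone, differentiation gives the Margulis–Russo formula
$$\pi_v'(\lambda)=\sum_{i\in V}\Pr[v\in\phi(S+i)\setminus\phi(S-i)].$$
Hence $\mathbb E[\sigma^+(v)+\sigma^-(v)]\le\pi_v'(\lambda)+\pi_v'(\lambda+\tau)$. The integral of this bound over $\lambda\in[0,\tau]$ is at most $1$. Only the at most $n+2m$ nodes of $V\cup\mathcal A$ contribute to $\Sigma$. We can thus fix $\lambda$ with $\mathbb E\Sigma\le3(m+n)/\tau$, and then $\theta\,\mathbb E\Sigma\le12\tau^5n$.

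Neither $\partial_if(L)$ nor $\partial_if(U)$ depends on $\zeta_i$. Taking expectations in Lemma 8 yields
$$\frac1n\,\mathbb E\,c(T(S_z))\le F(y')+z^\top\nabla F(y')-y'^\top\nabla F(y'')+\frac12\mathbf 1^\top\big(\nabla F(y')-\nabla F(y'')\big)+O(\tau).$$
Submodularity makes $F$ concave in each coordinate. Comparing its derivatives with forward and backward differences of length $\tau$ shows that, on $[1/8,1/2]^q$,
$$\|\nabla F-\nabla Q\|_\infty\le\tau+\frac{\varepsilon}{2\tau}\le2\tau.$$
The upper bound is therefore $Q(y)+(z-y)^\top\nabla Q(y)+O_q(\tau)$. As $Q$ is quadratic, this is the stated expression. $\square$

**Proof of Theorem 5.** If $\tau>1/16$, the result follows from (9). Otherwise apply Lemma 9 with $q=1$ and $y=1/4$, so that $W=\omega$.

Because $s$ is isolated, $f(\{i\})\le c(\{s\}\cup P_i)$ is at most the weight leaving $P_i$. An edge leaving $P_i$ either enters $T(\emptyset)$, leaves $T(R)$, or enters another $P_j$. In an undirected reduction, the weight entering $T(\emptyset)$ equals $c(T(\emptyset))$. Thus
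$$\sum_{i\in R}\mathbf{cut}_H(\{i\})\le c(T(\emptyset))+c(T(R))+\sum_{\{i,j\}\subseteq R}w(P_i,P_j).$$
Take expectations, noting that $S_0=\emptyset$ and $S_{1/2}=R$. This gives
$$\frac\omega2\le\frac\omega{16}+\frac{5\omega}{16}+3C_1\tau.$$
Hence $\tau\ge\omega/(24C_1)$, and (9) completes the proof. $\square$

### A.5 Complete positivity of the quotient matrix

We need two more lemmas. The first is a standard uncrossing estimate.

**Lemma 10.** *Let $X,X_1,\dots,X_r$ be cut sets with the same trace, where the $X_l$ are all supersets of $X$ or all subsets of $X$. If each node lies in at most $K$ of the sets $X_l\,\triangle\,X$, then*
$$\sum_l\big(c(X)-c(X_l)\big)\le K\,\mathrm{ex}(X).$$

**Proof.** Repeatedly replace two incomparable sets by their union and intersection. This preserves the hypotheses and does not increase $\sum_lc(X_l)$. It strictly increases $\sum_l|X_l|^2$, so the process ends with a chain. At most $K$ members of the chain differ from $X$, and each has value at least $c(X)-\mathrm{ex}(X)$. $\square$

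**Lemma 11.** *Let $\ell_\psi$ be affine functions on $\mathbb R^q$ indexed by a finite lattice. Suppose that $\ell_{\psi\vee\psi'}+\ell_{\psi\wedge\psi'}\le\ell_\psi+\ell_{\psi'}$ everywhere, and that $\nabla\ell_{\psi'}\le\nabla\ell_\psi$ entrywise whenever $\psi\le\psi'$. Let $\Phi=\min_\psi\ell_\psi$. Then $-\int\Phi\,\nabla^2\chi$ is completely positive for every smooth compactly supported $\chi\ge0$.*

**Proof.** The function $\Phi$ is concave and piecewise affine. Integration by parts gives
$$-\int\Phi\,\nabla^2\chi=\sum_\Gamma\|g-g'\|\Big(\int_\Gamma\chi\Big)\,\eta\eta^\top.$$
The sum runs over facets $\Gamma$ between two regions of linearity. The vectors $g\ne g'$ are the gradients in these regions, and $\eta$ is a unit normal to $\Gamma$. It suffices to show that $\eta$ can be chosen nonnegative.

At a generic point of $\Gamma$, the supergradients of $\Phi$ form the segment $[g,g']$, which is parallel to $\eta$. The gradients of the minimizing functions at this point lie in the segment and include both endpoints. The minimizing indices form a sublattice, with a least element $\psi_-$ and a greatest element $\psi_+$. Both $g$ and $g'$ lie entrywise between $\nabla\ell_{\psi_+}$ and $\nabla\ell_{\psi_-}$. Hence $\nabla\ell_{\psi_-}-\nabla\ell_{\psi_+}$ is nonzero, nonnegative, and parallel to $\eta$. $\square$

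**Proof of Theorem 1.** Suppose the theorem fails for some $q$ and $\gamma$. Then there is a sequence of graphs, partitions, and reductions satisfying its hypothesis with $m/(nD)\to0$. The zero matrix is completely positive, so $\omega\ge\gamma$, and (9) shows that $\tau\to0$. Pass to a subsequence along which $W\to W^*$. We will prove that $W^*$ is completely positive, which is a contradiction.

*A lattice of solutions.* Fix a finite nonempty set $Z\subset\mathbb R^q$. Constants denoted by $C$ may depend on $q$ and $Z$, but not on the position in the sequence. Let $z_0=\frac14\mathbf 1$ and $\rho=\tau^{1/3}$. Far enough along the sequence, Lemma 9 applies to $y=z_0+\rho\alpha$ for every $\alpha\in Z$. Call the resulting local solutions $T_\alpha$. They use the same $\zeta$, and hence the same $R$.

Let $\mathcal L$ be the finite lattice of Boolean functions on $\{0,1\}^Z$ generated from the coordinates by AND and OR. For $\psi\in\mathcal L$, let $T_\psi(S)$ be the corresponding combination of the sets $T_\alpha(S)$ by intersections and unions. This is a cut set with trace $S$, and it is increasing in both $\psi$ and $S$. Given $\zeta$, the membership of any node in $T_\psi(S)$ depends on at most $|Z|$ elements of $R$. Therefore
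$$p_\psi(z)=\frac1n\,\mathbb E\,c(T_\psi(S_z))$$
is a polynomial of degree at most $2|Z|$. On $[0,1/2]^q$ we have $p_\psi\ge F\ge Q$ and
$$p_{\psi\vee\psi'}+p_{\psi\wedge\psi'}\le p_\psi+p_{\psi'}. \tag{10}$$
Lemma 9 bounds $p_\alpha-Q$ for each generator. Induction on a formula for $\psi$, using (10), then gives
$$0\le p_\psi(z)-Q(z)\le C\big(\rho^2+\|z-z_0\|^2\big)\quad\text{on }[0,1/2]^q. \tag{11}$$

*Gradients are almost monotone.* We claim that for $\psi\le\psi'$, every part $a$, and $z\in[1/8,3/8]^q$,
$$\frac{\partial}{\partial z_a}(p_{\psi'}-p_\psi)(z)\le C\big(\rho^2+\|z-z_0\|^2\big). \tag{12}$$
Condition on $\zeta$. For $i\in R\cap V_a$ and $S\subseteq R-i$, put $X=T_\psi(S+i)$ and $Y=T_{\psi'}(S)$. Adding $i$ to $S$ changes $c(T_{\psi'}(S))-c(T_\psi(S))$ by
$$c(T_{\psi'}(S+i))+c(T_\psi(S))-c(X)-c(Y).$$
By submodularity, this is at most
$$\big[c(T_\psi(S))-c(X\cap Y)\big]+\big[c(T_{\psi'}(S+i))-c(X\cup Y)\big].$$
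For fixed $S$, the sets $X\cap Y$ contain $T_\psi(S)$ and have trace $S$. Each additional node appears for at most $|Z|$ choices of $i$. By Lemma 10, the first brackets sum over $i\in(R\cap V_a)\setminus S$ to at most $|Z|\,\mathrm{ex}(T_\psi(S))$. In the same way, for fixed $S'=S+i$, the second brackets sum over $i\in S'\cap V_a$ to at most $|Z|\,\mathrm{ex}(T_{\psi'}(S'))$.

The derivative in (12) is $2/n$ times the expected sum of these changes over $i\in R\cap V_a$, evaluated at $S=S_z-i$. Given $\zeta$, the events $i\in S_z$ and $i\notin S_z$ are independent of $S_z-i$. Their probabilities are $2z_a$ and $1-2z_a$, both at least $1/4$. The derivative is thus at most
$$\frac{8|Z|}n\,\mathbb E\big[\mathrm{ex}(T_\psi(S_z))+\mathrm{ex}(T_{\psi'}(S_z))\big]\le8|Z|\,(p_\psi+p_{\psi'}-2Q)(z).$$
Now (12) follows from (11).

*Curvature vanishes.* The polynomials $p_\psi$ have bounded degree and, by (11), are uniformly bounded on a fixed cube. Along a subsequence, their coefficients converge to those of polynomials $p^*_\psi$. By (11), all $p^*_\psi$ have the same gradient at $z_0$.

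For $\psi\le\psi'$, each partial derivative of $p^*_{\psi'}-p^*_\psi$ therefore vanishes at $z_0$. By (12) it is at most $C\|z-z_0\|^2$ nearby, so its gradient at $z_0$ is zero. Comparing every $\psi$ with the greatest element of $\mathcal L$, we see that all $p^*_\psi$ have the same Hessian at $z_0$.

For a generator $\alpha$, the quadratic terms of $p_\alpha$ come only from contact weight. Lemma 9 gives $\nabla^2p_\alpha=O_q(\tau)$. The common limiting Hessian is therefore zero.

*Rescaling.* Define
$$\ell_\psi(x)=\frac{p_\psi(z_0+\rho x)-Q(z_0)-\rho\,x^\top\nabla Q(z_0)}{\rho^2}=\frac{(p_\psi-Q)(z_0+\rho x)}{\rho^2}-x^\top Wx.$$
By (11), these polynomials stay bounded on each compact set. Along a further subsequence they converge coefficientwise to polynomials $\ell^*_\psi$. The limits are affine, because $\nabla^2\ell_\psi(x)=\nabla^2p_\psi(z_0+\rho x)\to0$.

Inequality (10) passes to the limit. For $\psi\le\psi'$, inequality (12) bounds each entry of $\nabla\ell_{\psi'}(0)-\nabla\ell_\psi(0)$ above by $C\rho$, which tends to zero. The functions $\ell^*_\psi$ thus satisfy both hypotheses of Lemma 11.

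Let $\Phi=\min_\psi\ell^*_\psi$. We have $p_\psi\ge Q$ for every $\psi$, and Lemma 9 bounds each generator from above. Since $\tau/\rho^2\to0$ and $W^*$ has operator norm at most $1$, these bounds become
$$0\le\Phi(x)+x^\top W^*x\le\min_{\alpha\in Z}\|x-\alpha\|^2. \tag{13}$$

*Conclusion.* Fix a smooth $\chi\ge0$ supported in the unit ball with $\int\chi=1$. Then $\int(x^\top W^*x)\,\nabla^2\chi=2W^*$. Take $Z$ to be a $\kappa$-net of the unit ball. By Lemma 11 and (13), the matrix $2W^*$ is within $O_\chi(\kappa^2)$ of the completely positive matrix $-\int\Phi\,\nabla^2\chi$. Since $W^*$ was fixed before $Z$, we may let $\kappa\to0$. The cone is closed, so $W^*$ is completely positive. $\square$

### A.6 The dichotomy and its corollaries

We now return to unscaled weights.

**Proof of Theorem 2.** The first part is a routine application of the construction in [17], with node weights as in [18]. If $\Pi$ is completely positive, the cut function is a sum of a bounded number of terms
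$$\nu(S)\,\nu(V\setminus S)=\nu(V)^2\,x(1-x),\qquad x=\nu(S)/\nu(V),$$
with $\nu\ge0$ and $\nu\ne0$. The tangent to $x(1-x)$ at $y$ is $x(1-x)+(x-y)^2$. Let $J=\lceil\sqrt{8/\varepsilon}\,\rceil$, and take the minimum of the tangents at $(l/J)^2$ and $1-(l/J)^2$ for $0\le l\le J$. For $x\le1/2$, the largest point $y=(l/J)^2\le x$ satisfies
$$(x-y)^2\le4x/J^2\le\varepsilon\,x(1-x).$$
The case $x\ge1/2$ is symmetric.

This minimum is concave, vanishes at $0$ and $1$, and has $O(J)$ pieces. It is therefore a nonnegative combination of the functions $\min\{x(1-b),(1-x)b\}$, with $b$ ranging over its breakpoints [17, Lemma 1]. Each of these is modeled by one auxiliary node $v$, with edges $(i,v)$ of weight $(1-b)\nu_i/\nu(V)$ and edges $(v,i)$ of weight $b\nu_i/\nu(V)$. The total size is $O(n/\sqrt\varepsilon)$.

For the second part, scale $\Pi$ so that its entries are at most $1$, and take $d=n$. The quotient matrix of the block partition tends to $\Pi/q^2$. For large $n$, it thus stays a fixed distance from the completely positive cone. Theorem 1 gives the lower bound, and [3] gives the upper bound. $\square$

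**Proof of Corollary 3.** Partition $V$ along the given cut. Then $W_{11}+W_{22}-2W_{12}\le-2\gamma$. This expression is nonnegative on positive semidefinite matrices, so $W$ is at distance at least $2\gamma$ from the completely positive cone, and Theorem 1 applies. For a bipartite graph, take $\gamma=1/2$. The matching upper bound is attained by $H$ itself or by a sparsifier from [3]. $\square$

**Proof of Corollary 4.** Take $d=n$. The weak regularity lemma [11] provides a partition into $q$ nonempty parts, with $q$ bounded in terms of $\gamma$, such that every $S$ satisfies
$$\Big|\mathbf{cut}_H(S)-n^2\sum_{a,b}W_{ab}\,\frac{|S\cap V_a|}{|V_a|}\,\frac{|V_b\setminus S|}{|V_b|}\Big|\le\frac{\gamma n^2}2.$$
If $\delta$ is small enough, Theorem 1 places $W$ within $\gamma/2$ of a matrix $\sum_{l=1}^rx^l(x^l)^\top$ with every $x^l\ge0$. By Carathéodory's theorem we may take $r\le q^2$. Setting $\nu^l_i=nx^l_a/|V_a|$ for $i\in V_a$ gives the required weights. $\square$
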